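# A Loss That Explores: Near-Optimal Regret from Predicting Optimal Actions under Concave Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence model can be pre-trained to predict the optimal action from the history and then be used as a decision algorithm. With continuous actions, the standard losses can fail even when they are minimized exactly. The squared loss can give linear regret, and the cross-entropy loss can do so up to horizons exponential in the action dimension $d$.

We construct one loss that works for every contextual problem whose expected reward is bounded, concave in the action, and observed with sub-Gaussian noise. Its only labels are optimal actions. For every prior and every predictor, the Bayesian regret over $T$ periods is $\tilde O(d\sqrt{T\log (2N)}+d\,\mathcal E)$. Here $N$ is the number, or a covering number, of the optimal policies, and $\mathcal E$ is the predictor's total excess loss on its own trajectories. No exploration condition is assumed.

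We also prove that no algorithm can improve the first term by more than logarithmic factors when $d\ge 40$, $N\ge 32d^4$ and $T\ge d^4\log N$. In this range, the minimax regret of contextual concave bandits with $N$ environments is therefore $\tilde\Theta(d\sqrt{T\log N})$.

## 1 Introduction

We consider a decision maker who repeatedly sees a context, chooses a continuous action such as a vector of prices or order quantities, and collects a noisy reward from an unknown environment. Wang et al. (2025) propose to solve such problems by supervised learning. Their model, OMGPT, is a transformer trained on simulated environments to predict the optimal action from the history. At test time, its prediction is the decision.

The difficulty is that a good predictor need not collect informative data. Wang et al. show that the exact minimizer of the squared loss, posterior averaging, can stop learning and incur linear regret. Their $\sqrt T$ bound for pricing therefore assumes that the network's errors are independent perturbations of size $T^{-1/4}$, which nothing in the training enforces. The exact minimizer of the cross-entropy loss is posterior sampling. For concave rewards it can fail for a number of periods exponential in $d$ (Bakhtiari et al., 2025).

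This leaves a basic question about the approach: *is there a loss on optimal actions under which predicting well implies exploring well?* We show that for concave rewards there is, and that the resulting algorithm is nearly minimax optimal. Our contributions, all for bounded concave rewards with sub-Gaussian noise, are the following.

- **A loss.** The model outputs a mixture of $O(\log (3dT))$ Gaussians. It is scored by a likelihood that charges more for each successive component, and it acts by sampling the mixture at a low temperature. The loss depends on neither the prior nor the reward model.
- **A regret bound for every predictor.** The Bayesian regret is $\tilde O(d\sqrt{T\log(2N)}+d\,\mathcal E)$ (Theorem 5.2). Prediction errors may have any form, and they enter only through the excess loss $\mathcal E$. A second bound covers models far from the Bayes-optimal one, provided they are calibrated and forecast rewards well (Theorem 5.5).
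- **The minimax rate.** We prove a matching lower bound for large enough $d$, $N$ and $T$ (Theorem 5.7). The optimal dependence on dimension for contextual concave bandits is thus $d$. The best earlier upper bound we know has $d^2$, and linear rewards give $\sqrt d$.

Section 2 reviews related work and Section 3 sets up the problem. Section 4 defines the loss, Section 5 analyzes it, and Section 6 concludes. The proofs are in Appendix A.

## 2 Literature Review

### 2.1 Transformers for Sequential Decision Making

Lee et al. (2023) relate pre-training on optimal actions to posterior sampling. Lin et al. (2024) bound how well a pre-trained transformer imitates a given algorithm. Both kinds of guarantee are useful only when the imitated algorithm is good. Wang et al. (2025) identify the algorithms selected by the squared, absolute and cross-entropy losses, and observe that the selected algorithm can be bad. We design the loss so that it selects a good one.

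Mixture outputs go back to Bishop (1994). Our penalty does a job similar to the outlier removal of Dunagan and Vempala (2004).

### 2.2 Bandits with Concave Rewards

Our analysis uses the information ratio of Russo and Van Roy (2016), which compares squared regret with information gained. Bubeck et al. (2015) and Bubeck and Eldan (2018) applied it, together with minimax duality, to concave rewards. Lattimore (2020) bounded the ratio by $\tilde O(d^4)$, using an exploratory distribution built from the posterior mean of the whole reward function. With contexts this gives regret $\tilde O(d^2\sqrt{T\log N})$; see also Foster et al. (2021).

Bakhtiari et al. (2025) showed that the ratio can be $\tilde\Omega(d^2)$. Proposition 5.1 closes this gap with a rule that sees only the posterior of the optimal action. Our regret lower bound reuses their hard functions, restricted to $O(d^4)$ of them per context. For linear rewards, regret $O(\sqrt{dT\log N})$ is attainable (Bubeck et al., 2012).

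Without contexts, Bakhtiari et al. (2026) obtain regret $\tilde O(d^{3/2}\sqrt T)$ against an adversary, and Rajaraman and Han (2026) prove a lower bound of order $d^{4/3}\sqrt T$. Our theorem recovers the former rate in the Bayesian setting and does not improve it. Exploring with a shrunken Gaussian is an idea of Bubeck et al. (2021), and Gaussian smoothing also underlies Fokkema et al. (2024).

## 3 Problem Setup

### 3.1 Sequential Decision Making

An environment $\gamma\in\Gamma$ is drawn from a prior. In period $t=1,\dots,T$ the decision maker knows the history
$$H_t=(X_1,a_1,O_1,\dots,X_{t-1},a_{t-1},O_{t-1},X_t),$$
where $X_t$ is the current context. She chooses $a_t\in\mathcal A\subset\mathbb R^d$ using $H_t$ and fresh independent randomness. She then receives an observation $O_t$, which includes the reward $R_t$.

All spaces are standard Borel and all maps are measurable. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letter $C$ denotes universal constants.

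**Environment Dynamics.** Given $\gamma$, the contexts have an arbitrary joint law that the actions do not affect. Rewards that change over time are covered by putting $t$ in the context. The following assumption holds throughout.

**Assumption 3.1.** The set $\mathcal A$ is compact and convex with nonempty interior. Given $(\gamma,H_t,a_t)$, the reward $R_t$ has mean $r_\gamma(X_t,a_t)$ and is sub-Gaussian with variance proxy 1. Each function $r_\gamma(X,\cdot):\mathcal A\to[0,1]$ is concave.

By John's theorem we may choose affine coordinates with $\mathbb B\subseteq\mathcal A\subseteq d\,\mathbb B$. We use these coordinates from Section 4.2 on.

**Performance Metric.** Each environment has a target policy $a^*_\gamma(\cdot)$, and the label in period $t$ is $a_t^*=a_\gamma^*(X_t)$. Unless stated otherwise, the targets are *optimal*: $a^*_\gamma(X)$ maximizes $r_\gamma(X,\cdot)$. The Bayesian regret of an algorithm $f$ is
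$$\mathrm{Regret}(f)=\mathbb E\sum_{t=1}^T\big[r_\gamma(X_t,a_t^*)-r_\gamma(X_t,a_t)\big],$$
where the expectation includes the draw of $\gamma$.

**Size of the Environment Space.** Put $\varepsilon=(3dT)^{-2}$. We say that $\Gamma$ has *size at most $N$* if it can be split into $N$ cells so that one of the following holds.

- (P) In every cell, the target policies are uniformly within $\varepsilon^2$ of a single policy.
- (R) In every cell, the reward functions are uniformly within $\varepsilon^2$ of a single function.

Under (P), the reward functions need not have any parametric form.

### 3.2 Examples

With bounded data, these problems satisfy Assumption 3.1 after an affine rescaling of the reward.

- *Dynamic pricing.* The demand is $\alpha^\top X_t-(\beta^\top X_t)a_t$ plus Gaussian noise, with $\beta^\top X_t\ge0$. The expected revenue is concave in the price. The same holds for $d$ products with a positive semidefinite price-sensitivity matrix.
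- *Newsvendor with censored demand.* With demand $D_t$, overage cost $h$ and underage cost $l$, the quantity $(h+l)\min\{a_t,D_t\}-ha_t$ is observed and concave in $a_t$. It differs from the negative cost by a term that does not depend on the action.
- *Linear bandits* on a convex body.

## 4 Supervised Learning with a Loss That Explores

### 4.1 Linear Regret of Point Predictions

We first note that changing the loss is not enough if the model outputs a single action. With a fixed tie-breaking rule, the Bayes-optimal prediction under any such loss is a function of the posterior law of $a_t^*$. The confounding argument of Harrison et al. (2012) and Wang et al. (2025) applies to all such functions.

**Proposition 4.1.** *Let $g$ map probability laws on $[1,3/2]$ to $[1,3/2]$. There is a prior on two linear demand curves under which pricing at $g(\text{posterior law of }a_t^*)$ has Bayesian regret at least $T/64$.*

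### 4.2 Supervised Pre-training

Set
$$\Lambda=\log(1/\varepsilon),\qquad k=\lceil\Lambda\rceil,\qquad B=21d\Lambda,\qquad \rho=\sqrt{kB},\qquad \sigma=\frac1{48\rho\sqrt\Lambda}.$$

A *forecast* is a list $\phi=(\pi_j,\mu_j,\Sigma_j)_{j=1}^k$, where $\pi$ is a probability vector, $\mu_j\in\mathcal A$, and $\varepsilon^5I\preceq\Sigma_j\preceq d^2I$. A *predictor* $f$, such as a transformer, maps histories to forecasts.

The cost of explaining a point $x$ by component $j\le k$ is
$$\ell_j(\phi,x)=jB+\log\frac1{\pi_j}+(x-\mu_j)^\top\Sigma_j^{-1}(x-\mu_j)+\log\det(\varepsilon^{-5}\Sigma_j).$$
All four terms are nonnegative. Leaving $x$ unexplained costs $\ell_{k+1}=(k+1)B$. The pre-training loss is
$$\ell(\phi,a^*)=\mathbb E_\xi\Big[\min_{1\le j\le k+1}\ell_j(\phi,x)\Big],\qquad x=(1-2\varepsilon)a^*+\varepsilon\xi,\quad \xi\sim\mathrm{Unif}(\mathbb B). \tag{1}$$

We call $x$ the *smoothed label*. In training, one draw of $\xi$ per label gives an unbiased estimate of (1). The loss takes values in $[0,(k+1)B]$ and is continuous on the compact set of forecasts.

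### 4.3 Testing

To *act on* a forecast $\phi$, draw $j\sim\pi$ and $g\sim\mathcal N(0,I)$, and play
$$a=\mathrm{Proj}_{\mathcal A}\big(\mu_j+\sigma\Sigma_j^{1/2}g\big). \tag{2}$$
A predictor $f$ becomes an algorithm by acting on $f(H_t)$ in every period. Its *excess loss* is
$$\mathcal E(f)=\sum_{t=1}^T\Big(\mathbb E\,\ell(f(H_t),a_t^*)-\inf_{f'}\mathbb E\,\ell(f'(H_t),a_t^*)\Big), \tag{3}$$
where $H_t$ is generated by $f$ in both terms. Such self-generated histories are the data that Wang et al. add in their mixed training phase.

## 5 Understanding the Pre-trained Predictor as an Algorithm

### 5.1 The Bayes-optimal Decision Maker

Let $\mathtt{Alg}^*(H_t)$ be a measurable minimizer of $\phi\mapsto\mathbb E[\ell(\phi,a_t^*)\mid H_t]$. It exists by continuity and compactness, and $\mathcal E(\mathtt{Alg}^*)=0$.

The minimum in (1) divides the labels into groups. Apart from groups of negligible probability, $\mathtt{Alg}^*$ reports the posterior mean and covariance of each group, with a weight close to its posterior probability (Lemma A.1). It therefore performs posterior sampling over a few groups and posterior averaging within the sampled group. It then adds a small perturbation shaped like that group's prediction error.

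### 5.2 Regret Analysis

#### 5.2.1 A One-period Inequality

Let $(r,a^*)$ be a random pair, with $r:\mathcal A\to[0,1]$ concave and $a^*\in\mathcal A$. Let $x$ be the smoothed label, and put
$$r_x(a)=\mathbb E[r(a)\mid x],\qquad \bar r(a)=\mathbb E\,r(a).$$
Fix a forecast $\phi$ and draw $A$ from (2), independently of $(r,a^*,x)$. Define
$$e=\mathbb E\,\ell(\phi,a^*)-\min_{\phi'}\mathbb E\,\ell(\phi',a^*),\qquad V=\mathbb E\big(r_x(A)-\bar r(A)\big)^2 .$$
The quantity $V$ measures how much the reward at $A$ says about the label.

**Proposition 5.1.** *Suppose that $a^*$ maximizes $r$ almost surely, or that $e=0$. Then*
$$\mathbb E[r(a^*)-r(A)]\le Cd\Lambda^2\big(\sqrt V+e\big)+C/T .$$

So in a period with large regret, either the action is informative or the forecast has a large excess loss. Taking $e=0$ bounds the information ratio of concave bandits by $\tilde O(d^2)$, up to the additive term $C/T$.

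#### 5.2.2 Regret Upper Bound

**Theorem 5.2 (Regret Upper Bound).** *Let Assumption 3.1 hold, let $\Gamma$ have size at most $N$, and let the prior be arbitrary. If the targets are optimal, then every predictor $f$ satisfies*
$$\mathrm{Regret}(f)\le Cd\log^2(3dT)\Big(\sqrt{T\log(2N)}+\mathcal E(f)\Big).$$
*For $f=\mathtt{Alg}^*$ the bound holds for arbitrary targets, with regret measured against them.*

Wang et al. bound regret by the *total* prediction loss, which can be linear in $T$ even after perfect training. Theorem 5.2 involves the *excess* loss, which is the part that training can remove. An excess of $T^{-1/2}$ per period preserves the rate.

**Example 5.3.** Assume bounded contexts and parameters, and rewards normalized as in Assumption 3.1.

(a) In single-product pricing with $p$ features, $d=1$ and (R) holds with $\log N=\tilde O(p)$. The Bayesian regret is $\tilde O(\sqrt{pT}+\mathcal E)$. This needs no condition on the covariance of the contexts or on the form of the errors.

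(b) Suppose the optimal action is linear in $p$ features, and the rewards are otherwise arbitrary concave functions. Then (P) holds with $\log N=\tilde O(dp)$, and the Bayesian regret is $\tilde O(d^{3/2}\sqrt{pT}+d\,\mathcal E)$. A single constant feature gives the problem without contexts.

The theorem also gives a guarantee from finitely many simulations. We use the forward training scheme of Ross and Bagnell (2010) with a finite class $\mathcal F$ of predictors, such as networks with finite-precision weights. For $t=1,\dots,T$, simulate $n$ fresh environments up to period $t$, using the predictors already chosen for the earlier periods. For period $t$, choose the member of $\mathcal F$ with the smallest empirical loss.

**Corollary 5.4.** *In the setting of Theorem 5.2 with optimal targets, suppose that for every $t$ and all earlier choices, some member of $\mathcal F$ has period-$t$ excess loss at most $\delta$. Averaged over the training data, the resulting predictor has Bayesian regret at most*
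$$Cd\Lambda^2\Big(\sqrt{T\log(2N)}+T\delta+d\Lambda^2T\sqrt{\log|\mathcal F|/n}\Big).$$

#### 5.2.3 Predictors Far from Bayes-optimal

A network may be too small to approximate the posterior. Wang et al. give their model a second output that forecasts observations. Such an output can be used to certify the regret.

Suppose that both the forecast $f(H_t)$ and an estimated reward curve $\hat r_t:\mathcal A\to\mathbb R$ are computed from a summary $W_t$ of $H_t$. The summary may be a hidden layer, or just the two outputs themselves. Define $\mathcal E_W(f)$ as in (3), with the infimum restricted to functions of $W_t$. This is a calibration error in the sense of Błasiok et al. (2023): it is the loss that could be saved by post-processing $W_t$.

**Theorem 5.5.** *Under Assumption 3.1 with optimal targets, for any prior and any such model,*
$$\mathrm{Regret}(f)\le Cd\Lambda^2\Bigg(\sqrt{T\sum_{t=1}^T\mathbb E\big(\hat r_t(a_t)-r_\gamma(X_t,a_t)\big)^2}+\mathcal E_W(f)\Bigg)+C .$$

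The bound makes no reference to $\mathtt{Alg}^*$ or to $N$. The reward estimate has to be accurate only at the actions actually taken, as in the reduction to regression of Foster and Rakhlin (2020).

#### 5.2.4 Minimax Regret on a Finite Environment Space

Randomizing over the pre-training prior turns the Bayesian bound into a worst-case bound.

**Corollary 5.6.** *Let Assumption 3.1 hold, let $\Gamma$ be any finite set, and let $\Pi$ be a set of $N$ policies. There is a random choice among finitely many priors such that $\mathtt{Alg}^*$ for the chosen prior satisfies, for every $\gamma\in\Gamma$ and every $\psi\in\Pi$,*
$$\mathbb E\Big[\sum_{t=1}^T r_\gamma(X_t,\psi(X_t))-r_\gamma(X_t,a_t)\,\Big|\,\gamma\Big]\le Cd\Lambda^2\sqrt{T\log(2N)} .$$

**Theorem 5.7 (Regret Lower Bound).** *Let $d\ge40$, $N\ge32d^4$, $m=\lfloor\log N/\log(32d^4)\rfloor$ and $T\ge md^4$. There is a prior on at most $N$ environments satisfying Assumption 3.1, with $\mathcal A=\mathbb B$ and i.i.d. contexts, under which every algorithm has Bayesian regret at least $d\sqrt{mT}/80$.*

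Take $\Pi$ in Corollary 5.6 to be the set of optimal policies. In the range of Theorem 5.7, the minimax regret of the hardest class of $N$ environments then lies between constant multiples of
$$d\sqrt{T\log N/\log d}\qquad\text{and}\qquad d\sqrt{T\log N}\,\log^2(dT).$$

## 6 Conclusion

For concave rewards, optimal actions are sufficient labels for learning to explore. Under the loss (1), the Bayes-optimal predictor attains the best possible worst-case rate up to logarithms, in the range of Theorem 5.7. The bound for any other predictor grows only in proportion to its excess loss.

The results are statistical. We have not shown that gradient descent finds a predictor with small excess loss, and we have neither tuned the constants nor run experiments. Problems in which actions change future states, such as queueing control, are not covered.

## Appendix A: Proofs

### A.1 Proof of Proposition 4.1

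Let $p_1=1$ and $p_2=3/2$, and let $a_0$ be the value of $g$ at the uniform law on $\{p_1,p_2\}$. In environment $i$, the demand at price $a$ is $\beta_i(2p_i-a)$ plus $\mathcal N(0,1/4)$ noise, where
$$\beta_i=\frac1{2(2p_i-a_0)}\ge\frac14 .$$
The expected revenue lies in $[0,1]$ and is maximized at $p_i$.

Both expected demands equal $1/2$ at $a_0$. Under the uniform prior, the posterior therefore never moves, and $a_0$ is played in every period. The regret per period is $\frac12\sum_i\beta_i(a_0-p_i)^2\ge1/64$. ∎

### A.2 Proof and Discussion of Proposition 5.1

Let $K=(1-\varepsilon)\mathcal A$. Since $\mathbb B\subseteq\mathcal A$ and $r$ is concave with values in $[0,1]$, the smoothed label satisfies
$$x\in K,\qquad r(x)\ge r(a^*)-2\varepsilon. \tag{4}$$

Let $v_d$ be the volume of $\mathbb B$. The ball contains a double cone, so $v_{d-1}/v_d\le d/2$. This has two consequences, for any unit vector $u$ and any vector $b$:
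$$\langle u,\varepsilon\xi\rangle\text{ has density at most }\frac d{2\varepsilon},\qquad \mathrm{TV}(\varepsilon\xi,\ \varepsilon\xi+b)\le\frac{d|b|}{2\varepsilon}. \tag{5}$$

We say that $(\mu,\Sigma)$ *fits* a random vector $x$ if $y=\Sigma^{-1/2}(x-\mu)$ satisfies
$$|y|\le\rho\ \text{ a.s.},\qquad |\mathbb Ey|\le\frac1{8\rho},\qquad \tfrac12I\preceq\mathrm{Cov}(y)\preceq2I .$$

Let $J=J(x)$ be the smallest index that minimizes $\ell_j(\phi,x)$, and let $q_j=\mathbb P(J=j)$. An index $j$ is *good* if $j\le k$, $q_j\ge\varepsilon$, $\pi_j\ge q_j/2$, and $(\mu_j,\Sigma_j)$ fits $x$ conditionally on $J=j$.

We need two lemmas, which are proved in Section A.5.

**Lemma A.1.**

*(a) $h:=\sum_{j\le k}(\sqrt{\pi_j}-\sqrt{q_j})^2\le2e+2\varepsilon$.*

*(b) $\mathbb P(J\text{ is not good})\le C(\rho^2e+k\varepsilon)$.*

*(c) If $e=0$, $j\le k$ and $q_j\ge\varepsilon$, then $\mu_j$ and $\Sigma_j$ are the mean and covariance of $x$ given $J=j$.*

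**Lemma A.2.** *Let $(\mu,\Sigma)$ fit a random vector $x\in K$, and let $(r_x)$ be any family of concave functions $\mathcal A\to[0,1]$. Let $A=\mathrm{Proj}_{\mathcal A}(\mu+\sigma\Sigma^{1/2}g)$, where $g\sim\mathcal N(0,I)$ is independent of $x$. There is a weight $\omega(x)\in[1/2,3/2]$, identically 1 if $\mu=\mathbb Ex$, such that for every bounded function $b$,*
$$\mathbb E\big[\omega(x)\,(r_x(x)-r_x(A))\big]\le\frac{6\sqrt d}\sigma\,\|r_x(A)-b(A)\|_2+C\varepsilon .$$

*Proof of Proposition 5.1.* Let $A_j$ be the action (2) drawn from component $j$, independently of $x$. Put
$$\bar r_j=\mathbb E\,\bar r(A_j),\qquad \nu_j^2=\mathbb E\big[(r_x(A_j)-\bar r(A_j))^2\mid J=j\big].$$

**Step 1: one good component.** Fix a good $j$ and let $u=r_x(x)-r_x(A_j)$. Apply Lemma A.2 conditionally on $J=j$, with $b=\bar r$.

If $e=0$, then $\omega\equiv1$ by Lemma A.1(c). If $a^*$ maximizes $r$, then $u\ge-2\varepsilon$ by (4), so $u\le2\omega(u+2\varepsilon)$. In both cases
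$$\mathbb E[u\mid J=j]\le12\sqrt d\,\nu_j/\sigma+C\varepsilon .$$
Also $\mathbb E[r_x(A_j)\mid J=j]-\bar r_j\le\nu_j$. Adding the two bounds gives
$$\mathbb E[r_x(x)\mid J=j]-\bar r_j\le13\sqrt d\,\nu_j/\sigma+C\varepsilon. \tag{6}$$

**Step 2: all components, with weights $q$.** We have
$$V\ge\sum_{j\text{ good}}\pi_jq_j\nu_j^2\ge\tfrac12\sum_{j\text{ good}}(q_j\nu_j)^2,$$
so $\sum_{j\text{ good}}q_j\nu_j\le\sqrt{2kV}$.

Let $\Delta=\mathbb E\,r(a^*)-\sum_{j\le k}q_j\bar r_j$. By (4), $\mathbb E\,r(a^*)\le\mathbb E\,r_x(x)+2\varepsilon$. Split this expectation according to $J$. We use (6) for the good indices, and every other index $j$ contributes at most $q_j$. By Lemma A.1(b),
$$\Delta\le\frac{13\sqrt{2kd}}\sigma\sqrt V+C(\rho^2e+k\varepsilon)\le Cd\Lambda^2(\sqrt V+e)+C/T. \tag{7}$$
The last step uses $k\le2\Lambda$, $\rho^2\le42d\Lambda^2$ and $k\varepsilon\le C\sqrt\varepsilon\le C/T$.

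**Step 3: from $q$ to $\pi$.** The regret equals $\sum_{j\le k}\pi_jG_j$, where $G_j=\mathbb E\,r(a^*)-\bar r_j$.

If $a^*$ maximizes $r$, then $G_j\in[0,1]$ and $\sum_{j\le k}q_jG_j\le\Delta$. Since $\pi_j\le2q_j+2(\sqrt{\pi_j}-\sqrt{q_j})^2$, the regret is at most $2\Delta+2h$.

If $e=0$, the regret is
$$\Delta+\sum_{j\le k}(q_j-\pi_j)\bar r_j\le\Delta+2\sqrt h\le\Delta+2\sqrt{2\varepsilon}.$$
In both cases, (7) and Lemma A.1(a) complete the proof. ∎

**Discussion of the technique.** Lemma A.2 writes the Gaussian action as an average of the labels under a linear reweighting. The weights are almost always positive when no label is an outlier, so the posterior need not be log-concave. A general posterior does have outliers. The charge $jB$ in the loss passes them to later components, whose total probability falls geometrically. This is why logarithmically many components suffice.

The reweighting is built from the true moments of the labels, and the forecast only has to approximate these moments. As a result, the excess loss enters linearly.

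### A.3 Proofs of the Upper Bounds

*Proof of Theorem 5.2.* Given $H_t$, the forecast is fixed and $a_t$ is independent of $\gamma$. Apply Proposition 5.1 to the conditional law of $(r_\gamma(X_t,\cdot),a_t^*)$, and call the resulting quantities $e_t$ and $V_t$. Then $\sum_t\mathbb Ee_t=\mathcal E(f)$. By the Cauchy–Schwarz inequality,
$$\mathrm{Regret}(f)\le Cd\Lambda^2\Big(\sqrt{T\textstyle\sum_t\mathbb EV_t}+\sum_t\mathbb Ee_t\Big)+C. \tag{8}$$
It remains to show that $\sum_t\mathbb EV_t\le\frac52\log N+1$.

Let $Y=r_\gamma(X_t,a_t)$, let $x_t$ be the smoothed label, and let $U$ be the index of the cell that contains $\gamma$. For a random variable $Z$, write
$$M(Z)=\mathbb E\big(Y-\mathbb E[Y\mid H_t,a_t,Z]\big)^2 ,$$
and write $M_0$ for the same quantity without $Z$. Then $\mathbb EV_t=M_0-M(x_t)$.

We claim that $M(U)\le M(x_t)+1/T$. Under (R) this holds because $M(U)\le\varepsilon^4$.

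Under (P), let $x_t'$ be the smoothed label of the single policy attached to cell $U$. It is a function of $U$, $H_t$ and independent noise, so $M(U)\le M(x'_t)$. Given $(\gamma,H_t,a_t)$, the laws of $x_t$ and $x_t'$ are within total variation $d\varepsilon/2\le1/T$, by (5). Take the best $[0,1]$-valued estimator of $Y$ from $(H_t,a_t,x_t)$ and evaluate it at $x_t'$. This gives $M(x_t')\le M(x_t)+1/T$ and proves the claim.

Given $(H_t,a_t)$, the reward $R_t$ is sub-Gaussian with variance proxy $1+\frac14$, by Hoeffding's lemma applied to $Y$. The Donsker–Varadhan inequality then gives
$$M_0-M(U)=\mathbb E\big(\mathbb E[R_t\mid H_t,a_t,U]-\mathbb E[R_t\mid H_t,a_t]\big)^2\le\tfrac52\,I(U;R_t\mid H_t,a_t),$$
where $I$ is conditional mutual information. By the chain rule, these informations sum over $t$ to at most $\log N$. ∎

*Proof of Corollary 5.4.* Condition on the earlier choices. The $n$ samples for period $t$ are i.i.d. and have the same law as at test time. The loss lies in $[0,(k+1)B]$. By Hoeffding's maximal inequality, the expected excess loss of the empirical minimizer is at most
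$$\delta+(k+1)B\sqrt{\log|\mathcal F|/(2n)}.$$
Sum over $t$ and apply Theorem 5.2. ∎

*Proof of Theorem 5.5.* Given $W_t$, the forecast is fixed and $a_t$ is independent of $(\gamma,X_t)$. We may therefore apply Proposition 5.1 conditionally on $W_t$. This gives (8) with $\sum_t\mathbb Ee_t=\mathcal E_W(f)$.

Let $Y=r_\gamma(X_t,a_t)$. By Jensen's inequality, and because $\hat r_t(a_t)$ is a function of $(W_t,a_t)$,
$$\mathbb EV_t\le\mathbb E\big(Y-\mathbb E[Y\mid W_t,a_t]\big)^2\le\mathbb E\big(Y-\hat r_t(a_t)\big)^2 .\qquad∎$$

*Proof of Corollary 5.6.* Let the target of $\gamma$ be a policy in $\Pi$ with the largest expected total reward under $\gamma$. Then (P) holds with at most $N$ cells.

For a prior $P$, let $v^P\in[-T,T]^\Gamma$ list the regrets of its $\mathtt{Alg}^*$ in the individual environments. Theorem 5.2 gives $\langle P,v^P\rangle\le b$, where $b=Cd\Lambda^2\sqrt{T\log(2N)}$.

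Let $\mathcal S$ be the closed convex hull of the vectors $v^P$. By the minimax theorem,
$$\min_{v\in\mathcal S}\max_\gamma v_\gamma=\max_P\min_{v\in\mathcal S}\langle P,v\rangle\le b .$$
Hence some finite convex combination of the $v^P$ has all coordinates at most $b+1$. ∎

### A.4 Proof of Theorem 5.7

**The functions.** Let $b=\sqrt{1+2/d}$. Following Bakhtiari et al. (2025), define for a unit vector $\theta$
$$c_\theta(a)=\tfrac12|a|^2-D_\theta(a),\qquad D_\theta(a)=\tfrac12\big(b-|a-\theta|\big)_+^2 .$$
The function $c_\theta$ is convex, because
$$c_\theta(a)=\sup\big\{\langle u,a\rangle-\tfrac12|u|^2:\ |u-\theta|\ge b\big\}.$$
On $\mathbb B$ we have $|a-\theta|\ge1-|a|$, so
$$\tfrac12\ge c_\theta(a)\ge\tfrac12\big(|a|^2-(|a|+b-1)^2\big)\ge\tfrac12(1-b^2)=-\tfrac1d=c_\theta(\theta).$$
Thus $\theta$ minimizes $c_\theta$ on $\mathbb B$, and
$$c_\theta(a)-c_\theta(\theta)\ge1/d-D_\theta(a). \tag{9}$$

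**No action is informative.** There is a multiset of at most $32d^4$ vectors in $\{-1,1\}^d$ whose uniform law has 8-wise independent, unbiased coordinates (Alon et al., 1986). Let $\sqrt d\,\theta$ have this law.

Write $a=|a|u$ with $|u|=1$. Then
$$b^2-|a-\theta|^2=\tfrac2d+2|a|\langle u,\theta\rangle-|a|^2\le\tfrac2d+\langle u,\theta\rangle^2 .$$
Since $b+|a-\theta|\ge1$, we get $D_\theta(a)\le\frac12(2/d+\langle u,\theta\rangle^2)^2$.

Up to order 8, the even moments of $\sqrt d\langle u,\theta\rangle$ equal those of a Rademacher sum with unit variance. They are therefore at most those of a standard normal variable $G$. For every $a$,
$$\mathbb E_\theta D_\theta(a)^2\le\frac{\mathbb E(2+G^2)^4}{4d^4}=\frac{345}{4d^4}\le\frac{87}{d^4}. \tag{10}$$

**The prior.** Let $\gamma=(\theta_1,\dots,\theta_m)$ consist of independent copies of $\theta$. There are at most $(32d^4)^m\le N$ environments. Contexts are i.i.d. and uniform on $\{1,\dots,m\}$. Only the reward is observed. It has standard Gaussian noise and mean
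$$r_\gamma(i,a)=\tfrac12-\eta\,c_{\theta_i}(a),\qquad \eta=\frac{d^2}{20}\sqrt{\frac mT}\le\frac1{20}.$$
Assumption 3.1 holds.

**The bound.** Fix an algorithm, a period $t$ and a context $i$. Let $P$ be the law of $(\gamma,H_t,a_t)$ given $X_t=i$. Let $Q$ be the same law when $c_{\theta_i}$ is replaced by $\frac12|a|^2$.

Under $Q$, the vector $\theta_i$ is independent of $(H_t,a_t)$. By (10) and Markov's inequality,
$$Q\big(D_{\theta_i}(a_t)>1/(2d)\big)\le348/d^2\le1/4 .$$
By the chain rule and (10),
$$\mathrm{KL}(Q\|P)=\frac{\eta^2}2\sum_{\tau<t}\mathbb E_Q\big[\mathbf 1\{X_\tau=i\}D_{\theta_i}(a_\tau)^2\big]\le\frac{87\eta^2T}{2md^4}\le\frac18 .$$
Pinsker's inequality gives $\mathrm{TV}(P,Q)\le1/4$. So $D_{\theta_i}(a_t)\le1/(2d)$ with $P$-probability at least $1/2$.

By (9), each period has expected regret at least $\eta/(4d)$. The total is at least $T\eta/(4d)=d\sqrt{mT}/80$. ∎

### A.5 Proofs of Lemmas

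*Proof of Lemma A.1.* No change of the forecast can reduce the expected loss by more than $e$. We try three changes. For each, we bound the new loss of a label by its new cost under one chosen index.

**Change 1: reset a component.** Fix $j\le k$. Replace $(\mu_j,\Sigma_j)$ by $(0,d^2I)$. Multiply all weights by $1-\varepsilon$, and add $\varepsilon$ to weight $j$.

On $\{J<j\}$ the loss rises by at most $2\varepsilon$. On $\{J\ge j\}$ the old loss is at least $JB$, and the new loss is at most
$$jB+\Lambda+1+d(5\Lambda+2\log d)\le jB+7d\Lambda=jB+B/3 .$$
With $Q_j=\mathbb P(J\ge j)$, this gives
$$e\ge BQ_{j+1}-\tfrac B3Q_j-2\varepsilon .$$
Iterating from $Q_1=1$,
$$q_{k+1}\le3^{-k}+\frac{3(e+2\varepsilon)}{2B}\le e+2\varepsilon. \tag{11}$$

**Change 2: refit the weights.** Replace each $\pi_j$ by $q_j+q_{k+1}/k$, and keep every label at its index $J$. Using the inequality $q\log(q/\pi)-q+\pi\ge(\sqrt q-\sqrt\pi)^2$, we get
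$$e\ge\sum_{j\le k}q_j\log\frac{q_j}{\pi_j}\ge h-q_{k+1}.$$
Together with (11), this proves (a).

If $\pi_j<q_j/2$, then $q_j\le12(\sqrt{q_j}-\sqrt{\pi_j})^2$. Such indices therefore have total probability at most $12h$.

**Change 3: refit the moments.** For every $j\le k$ with $q_j\ge\varepsilon$, replace $(\mu_j,\Sigma_j)$ by the mean and covariance of $x$ given $J=j$.

The result is a valid forecast. The mean lies in $\mathcal A$, and the covariance is at most $d^2I$. By (5), each one-dimensional marginal of the conditional law has density at most $d/(2\varepsilon^2)$. A density bounded by $M$ has variance at least $1/(12M^2)$. Each marginal variance is thus at least $\varepsilon^4/(3d^2)\ge\varepsilon^5$.

Let $m_j$ and $S_j$ be the mean and covariance of $y_j=\Sigma_j^{-1/2}(x-\mu_j)$ given $J=j$, computed with the original parameters. Keeping every label at its index gives
$$e\ge\sum_{j\le k,\ q_j\ge\varepsilon}q_j\kappa_j,\qquad \kappa_j=|m_j|^2+\operatorname{tr}S_j-d-\log\det S_j .$$
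The function $s-1-\log s$ is nonnegative, vanishes only at $s=1$, and exceeds $0.19$ outside $[1/2,2]$. So $\kappa_j\ge0$, and $e=0$ forces $m_j=0$ and $S_j=I$. This proves (c).

On $\{J=j\}$ we have $\ell_j\le(k+1)B$, and hence $|y_j|^2\le kB=\rho^2$. Therefore $(\mu_j,\Sigma_j)$ fits whenever $\kappa_j\le1/(64\rho^2)$. The indices with $q_j\ge\varepsilon$ and larger $\kappa_j$ have total probability at most $64\rho^2e$.

Adding up the ways in which an index can fail to be good,
$$\mathbb P(J\text{ is not good})\le q_{k+1}+k\varepsilon+12h+64\rho^2e .$$
This proves (b). ∎

*Proof of Lemma A.2.* Put
$$y=\Sigma^{-1/2}(x-\mu),\quad m=\mathbb Ey,\quad w=\mathrm{Cov}(y)^{-1}(y-m),\quad z=\sigma g,\quad Z=\mu+\Sigma^{1/2}z .$$
Then $|w|\le4\rho$, $\mathbb Ew=0$ and $\mathbb E[yw^\top]=I$. Define
$$\omega=1-\langle w,m\rangle\in[\tfrac12,\tfrac32],\qquad \lambda=\omega+\langle w,z\rangle=1+\langle w,z-m\rangle .$$
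If $\mu=\mathbb Ex$, then $m=0$ and $\omega\equiv1$. Let $\mathbb E_x$ denote expectation over $x$ with $z$ fixed. For every $z$,
$$\mathbb E_x\lambda=1,\qquad \mathbb E_x[\lambda y]=z,\qquad \mathbb E_x[\lambda x]=Z. \tag{12}$$

**Step 1: the weights $\lambda$ are almost nonnegative.** Given $x$, the variable $\langle w,z\rangle$ is centered Gaussian with standard deviation at most $\tau=4\rho\sigma=1/(12\sqrt\Lambda)$. A standard normal $G$ satisfies $\mathbb E(G-s)_+^2\le\exp(-s^2/2)$ for $s\ge0$. Hence the negative part of $\lambda$ satisfies
$$\|\lambda_-\|_2\le\|(\tau G-\tfrac12)_+\|_2\le\exp\big(-1/(16\tau^2)\big)=\varepsilon^9 .$$

Let $\beta=\mathbb E_x\lambda_-$. By (12) and the convexity of $K$, we can write $Z=(1+\beta)x_+-\beta x_-$ with $x_\pm\in K$. Since $K$ has diameter at most $2d$,
$$\|\mathrm{dist}(Z,K)\|_2\le2d\varepsilon^9,\qquad \big\||Z-x|\big\|_2\le4d. \tag{13}$$

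**Step 2: a Lipschitz extension.** Let $c_x=1-r_x$, $L=2/\varepsilon$ and $K'=(1-\varepsilon/2)\mathcal A$. Since $K'+\frac\varepsilon2\mathbb B\subseteq\mathcal A$, the convex function $c_x$ is $L$-Lipschitz on $K'$. So
$$F_x(a)=\min_{u\in K'}\big(c_x(u)+L|a-u|\big)$$
is convex and $L$-Lipschitz on $\mathbb R^d$, and it agrees with $c_x$ on $K'$.

If $Z\in K'$, then $F_x(Z)=c_x(A)$. Otherwise $L\,\mathrm{dist}(Z,K)\ge1$, because $K+\frac\varepsilon2\mathbb B\subseteq K'$. In that case
$$|F_x(Z)-c_x(A)|\le1+L\,\mathrm{dist}(Z,K)\le2L\,\mathrm{dist}(Z,K).$$
By (13),
$$\|F_x(Z)-c_x(A)\|_2\le8d\varepsilon^8. \tag{14}$$

**Step 3: convexity and integration by parts.** Let $\tilde F_x(z)=F_x(\mu+\Sigma^{1/2}z)$, so that $\tilde F_x(y)=c_x(x)$. Almost surely,
$$0\le\langle\nabla\tilde F_x(z),z-y\rangle-\big(\tilde F_x(z)-\tilde F_x(y)\big)\le2L|Z-x| .$$
Multiply by $\lambda$ and take expectations. Using Step 1 on the event $\lambda<0$,
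$$\mathbb E\big[\lambda\,(\tilde F_x(z)-\tilde F_x(y))\big]\le\mathbb E\big\langle\nabla\tilde F_x(z),\lambda(z-y)\big\rangle+16d\varepsilon^8 .$$

For fixed $x$, the vector field $z\mapsto\lambda(z-y)$ is polynomial, with divergence $d\lambda+\langle w,z-y\rangle$. Gaussian integration by parts turns the expectation on the right into
$$\mathbb E\Big[\tilde F_x(z)\Big(\frac{\lambda\langle z,z-y\rangle}{\sigma^2}-d\lambda-\langle w,z-y\rangle\Big)\Big].$$
On the left, substitute $\lambda=\omega+\langle w,z\rangle$ and note that $\mathbb E[\langle w,z\rangle\tilde F_x(y)]=0$. We obtain
$$\mathbb E\big[\omega\,(F_x(Z)-c_x(x))\big]\le\mathbb E[F_x(Z)\,\zeta]+16d\varepsilon^8, \tag{15}$$
where
$$\zeta=\lambda\Big(\frac{\langle z,z-y\rangle}{\sigma^2}-d\Big)+\langle w,y\rangle-2\langle w,z\rangle .$$

**Step 4: $\zeta$ is centered and small.** By (12), $\mathbb Ew=0$ and $\mathbb E\langle w,y\rangle=d$, we have
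$$\mathbb E_x\zeta=0\quad\text{for every }z. \tag{16}$$

Now fix $x$ and take norms over $g$. We have $\langle z,z-y\rangle/\sigma^2=|g|^2-\langle g,y\rangle/\sigma$, and
$$\|\lambda\|_4\le2,\qquad \big\||g|^2-d\big\|_4\le3\sqrt d,\qquad \|\langle g,y\rangle\|_4\le1.4|y| .$$
By Hölder's inequality, the conditional $L^2$ norm of $\zeta$ is at most
$$6\sqrt d+2.8|y|/\sigma+4\rho|y|+2\tau\le7\sqrt d+3|y|/\sigma .$$
Since $\mathbb E|y|^2\le3d$ and $\sigma\le1/48$, it follows that $\|\zeta\|_2\le6\sqrt d/\sigma$.

**Step 5: conclusion.** Replace $F_x(Z)$ by $c_x(A)$ on both sides of (15). By (14), this costs at most
$$8d\varepsilon^8\big(\tfrac32+6\sqrt d/\sigma\big)\le Cd^2\Lambda^{3/2}\varepsilon^8\le C\varepsilon .$$
The left side becomes $\mathbb E[\omega\,(r_x(x)-r_x(A))]$. Because $A$ depends only on $z$, (16) gives
$$\mathbb E[c_x(A)\,\zeta]=\mathbb E\big[(b(A)-r_x(A))\,\zeta\big].$$
The Cauchy–Schwarz inequality completes the proof. ∎
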